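\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{examp}{Example}
\DeclareMathOperator{\tr}{trace}

\title{Upper tail bounds of optimal order for the spectral radius of directed random graphs with independent edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be the adjacency matrix of a directed random graph on $N$ nodes with independent edges. Suppose that its mean $P$ satisfies $(P^k)_{ij}\le q\lambda^{k-1}$ for all $k\ge1$, where $\lambda\ge 1$. For $t$ at least a constant multiple of $q$, we bound the probability that the spectral radius $\rho(A)$ exceeds $\lambda+t$, with no further assumption on degrees, rank or community structure. For $q\le 1/2$ and sufficiently large $\lambda+t$ and $t^2/q$, Chung-Lu graphs show that our exponent is optimal up to a constant factor. When $\lambda=\rho(P)$ and $q$ is bounded, it follows that $\rho(A)\le(1+o(1))\rho(P)$ with high probability once $\rho(P)\gg(\log N/\log\log N)^{2/3}$, and that this threshold cannot be lowered. Above the threshold, $\rho(A)/\rho(P)\to1$ in probability if $P$ also has few non-real eigenvalues of nearly maximal modulus.
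\end{abstract}

\section{Introduction}

Whether an epidemic dies out on a network, or a network of oscillators synchronizes, is often decided by the spectral radius $\rho(A)$ of the adjacency matrix \cite{GMT,ROH}. For a random network, the natural prediction for $\rho(A)$ is the spectral radius of the mean of $A$. For undirected graphs with independent edges there are general theorems that bound the error of this prediction in terms of the largest expected degree, whatever the edge probabilities may be \cite{Oli,CR,LP}. Our goal is a theorem of the same generality for directed graphs.

\begin{defn}[Independent Edge Model]
Given $P=(p_{ij})\in[0,1]^{N\times N}$, let $A$ have independent Bernoulli entries with $E(A_{ij})=p_{ij}$. We identify $A$ with a directed graph, loops allowed. The directed Chung-Lu model is the case where $P$ has rank one. Then $p_{ij}=b_ia_j/S$, where $\mathbf a$ and $\mathbf b$ are the (real) expected in-degrees and out-degrees, $S$ is their common sum, and $\rho(P)=\mathbf a\cdot\mathbf b/S$.
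\end{defn}

The closest results for directed graphs concern means of low rank. Following the prediction of Restrepo, Ott and Hunt \cite{ROH}, Burstein \cite{Bur} showed that $\rho(A)/\rho(P)\to1$ in the Chung-Lu model if $\rho(P)\gg\log N$, or if $\rho(P)>1$ and $p_{\max}=\max p_{ij}$ is polynomially small. He also treated a partitioned model with communities. Coste and Stephan \cite{CS} locate all outlying eigenvalues when $P$ has bounded rank, delocalized eigenvectors and entries $O(1/N)$. Hazra and Passuello \cite{HP} obtain Gaussian fluctuations for bounded rank, bounded weights and degrees above $(\log N)^{\xi}$, $\xi>8$. More general variance profiles are treated in \cite{BBK,Han,HL}, but for centered matrices. The spectral radius is not subadditive, so a bound on $\rho(A-P)$ does not bound $\rho(A)$.

In fact $\rho(P)$ alone cannot control $\rho(A)$.

\begin{examp}\label{ex:one}
Join a node $u$ to a node $u'$ by $m$ disjoint deterministic paths of length two, and let the edge $(u',u)$ have probability $1/m$. For $m^2$ disjoint copies of this graph, $\rho(P)=1$, while $\rho(A)=m^{1/3}$ with high probability.
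\end{examp}

Here one edge closes many cycles, because $P^2$ has a large entry. Our only hypothesis limits this effect.

\begin{defn}
A triple $(\lambda,q,D)$ with $\lambda\ge1$, $q>0$ and $D\ge1$ is \textbf{admissible} for $P$ if
\begin{equation}\label{eq:adm}
(P^k)_{ij}\le q\lambda^{k-1}\quad\text{and}\quad \tr(P^k)\le D\lambda^k\qquad\text{for all } i,j \text{ and all } k\ge1 .
\end{equation}
\end{defn}

For every $P$, every $\lambda>\rho(P)$ satisfies the first condition with some $q$. That condition forces $\lambda\ge\rho(P)$, so the second one holds with $D=\max(1,\operatorname{rank}P)\le N$. A Chung-Lu model with $\mathbf a\cdot\mathbf b\ge S$ has the admissible triple $(\mathbf a\cdot\mathbf b/S,\,p_{\max},\,1)$. Section 6 gives other examples.

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $(\lambda,q,D)$ be admissible for $P$ and let $t\ge Cq$. Put $\theta=\lambda+t$, $M=t/q$ and
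$$\Phi=\min\Big\{\frac{t^2}{q},\ \ \theta\sqrt M\log M,\ \ \theta^2\log M\Big\}.$$
Then
$$\Pr(\rho(A)\ge\lambda+t)\le \frac{2D\theta}{t}\,e^{-c\Phi}.$$
\end{thm}

Neither the number of nodes nor the degrees appear in this bound. The three terms in $\Phi$ are the costs of three ways of raising $\rho(A)$: a diffuse surplus of edges, one node with abnormally many incoming and outgoing edges, and a clique. Hubs and cliques are familiar from upper tails of undirected graphs \cite{BG}. In the undirected Erd\H{o}s--R\'enyi graph, high degree nodes dominate the spectral radius when the mean degree falls below $(\log N/\log\log N)^{1/2}$ \cite{KS}. For general directed graphs the corresponding exponent is $2/3$.

\begin{thm}\label{thm:threshold}
Let $\Lambda_N=(\log N/\log\log N)^{2/3}$. Consider a sequence of matrices $P$, with $N\to\infty$, for which (\ref{eq:adm}) holds with $\lambda=\rho(P)$ and bounded $q$.
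\begin{enumerate}
\item[(a)] If $\lambda/\Lambda_N\to\infty$, then $\Pr(\rho(A)\ge(1+\epsilon)\lambda)\to0$ for every $\epsilon>0$.
\item[(b)] If in addition at most $\lambda^{1/8}$ non-real eigenvalues of $P$, counted with multiplicity, have modulus above $0.99\lambda$, then $\rho(A)/\lambda\to1$ in probability.
\item[(c)] For every sequence $1\le\lambda=O(\Lambda_N)$ there are $\epsilon>0$ and such matrices $P$, with $q=1/2$ and real spectrum, for which $\Pr(\rho(A)\ge(1+\epsilon)\lambda)\to1$.
\end{enumerate}
\end{thm}

The proof of Theorem \ref{thm:main} counts paths. From \cite{Bur} we take the division of a path into new edges and blocks of repeating edges. From Bandeira and van Handel \cite{BvH} we take the idea of comparing each shape of path with its weight in a homogeneous model. To reach the optimal exponent we do not fix the length of the paths. We follow a path until it has accumulated too many edges at nodes of high degree, and we show that each such edge costs a power of $M$. The paper is organized as follows.

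\begin{itemize}
\item Section 2 proves Theorem \ref{thm:main} when $\lambda+t$ exceeds a large constant. Lemma \ref{lem:local} removes the dependence on $N$, and Lemma \ref{lem:count} is the main count.
\item Section 3 treats bounded $\lambda+t$, where the required bound is polynomial in $M$.
\item Section 4 constructs Chung-Lu models that attain the exponent $\Phi$ up to a constant, for $q\le1/2$ and large $\lambda+t$ and $t^2/q$.
\item Section 5 bounds $\rho(A)$ from below when $P$ has enough cycles of moderate length, and shows that some such condition is needed.
\item Section 6 deduces Theorem \ref{thm:threshold} and discusses models with communities.
\end{itemize}

A \emph{path} may repeat nodes and edges, and $|\omega|$ is the number of steps of the path $\omega$. A \emph{cycle} is a path that ends at its first node. It is \emph{simple} if it has positive length and no other repetition of nodes. The letters $c,C$ denote positive absolute constants, which may change from line to line.

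\section{Spectral Concentration Bounds, $\lambda+t$ Large}

In this section and the next we assume that $M$ is large, $t\le\lambda$ and $tM\ge1$, and we prove that
\begin{equation}\label{eq:goal}
\Pr(\rho(A)\ge\theta)\le (D\theta/t)^{C}e^{-c\Phi}.
\end{equation}
Since $\theta/t\ge2$, constant factors can be absorbed in $(D\theta/t)^C$.

This suffices for Theorem \ref{thm:main}. A probability is at most its $C$th root, so (\ref{eq:goal}) gives the bound $(D\theta/t)e^{-c\Phi}$ with a smaller $c$. If $tM<1$, then $\Phi<1$ and that bound is trivial. If $t>\lambda$, we replace both $\lambda$ and $t$ by $\theta/2$. This preserves admissibility and reduces $\Phi$ by at most a factor of $4$.

Put $n=\lambda/q$, so that $M\le n\le M\theta/t$. For a directed graph $H$ with $e$ edges and $v$ nodes, define
$$w(H)=q^en^v .$$

\begin{lem}\label{lem:ear}
Suppose that some path traverses all nodes and edges of $H$, and that its first and last nodes lie on simple cycles of $H$. Then
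$$\sum_{\phi:V(H)\to\{1,\dots,N\}}\ \prod_{(x,x')\in E(H)}p_{\phi(x)\phi(x')}\le D^2w(H).$$
\end{lem}

\begin{proof}
We use an ear decomposition. Let $C_1$ and $C_2$ be simple cycles through the first and the last node. Start with $K=C_1\cup C_2$ if they have no common node, and with $K=C_1$ otherwise. A simple cycle of length $k$ contributes $\tr(P^k)\le Dq^kn^k$, so the bound holds for $K$.

If $K\ne H$, the first edge of the path that is not in $K$ has its tail in $K$. Every node of $H$ can reach $K$, so we may continue this edge by a shortest path to $K$. Adding the result to $K$ adds $k\ge1$ edges and $k-1$ nodes. The sum over the images of these nodes is an entry of $P^k$, which is at most $q\lambda^{k-1}=q^kn^{k-1}$. Repeat until $K=H$.
\end{proof}

To use Lemma \ref{lem:ear} we need paths that begin and end on cycles. Set
$$\zeta=\frac1{\lambda+3t/4},\qquad \eta=\theta\zeta-1\ge\frac t{4\theta},$$
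and note that $\lambda\zeta\le1-t/(2\theta)$. Let $Y_i$ be the sum of $\zeta^{|\gamma|}$ over the simple cycles $\gamma$ of $A$ that start at $i$, and let $U=\{i:Y_i>\eta\}$. An \textbf{excursion} is a path in $A$ of positive length whose endpoints are in $U$ and whose interior nodes are distinct and outside $U$.

\begin{lem}\label{lem:local}
If $\rho(A)\ge\theta$, then there is a nonzero function $f:U\to[0,\infty)$ such that
\begin{equation}\label{eq:exc}
f(u)\le\sum_{\text{excursions }\sigma\text{ from }u}\zeta^{|\sigma|}f(\mathrm{end}(\sigma))\qquad\text{for all }u\in U .
\end{equation}
\end{lem}

\begin{proof}
By loop erasure, every path is obtained from a path with distinct nodes by inserting a cycle, possibly of length zero, at each node.

For $i\in V\subseteq U^c$, let $g_V(i)$ be the sum of $\theta^{-|\gamma|}$ over all cycles $\gamma$ of $A$ at $i$ that stay in $V$, including the cycle of length zero. We claim that $g_V(i)\le1+\eta$, and use induction on $|V|$. A cycle that returns to $i$ only at its last step has its interior in $V\setminus\{i\}$. Erasing loops in the interior, we see that these cycles contribute at most
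$$\sum_{\gamma\text{ simple, at }i}\theta^{-|\gamma|}(1+\eta)^{|\gamma|-1}=\frac{Y_i}{1+\eta}\le\frac\eta{1+\eta}.$$
Summing a geometric series proves the claim. In particular, the sum of $\theta^{-|\omega|}$ over all paths $\omega$ of $A$ inside $U^c$ is finite.

Let $f\ge0$ be a Perron vector of $A$, so that $f\le\theta^{-1}Af$. Starting from any node $i$, iterate this inequality along each path until its first visit to $U$ at a positive time. The contribution of paths that have not yet stopped tends to zero, by the finiteness just noted. Hence $f(i)$ is at most the sum of $\theta^{-|\omega|}f(\mathrm{end}(\omega))$ over the stopped paths. It follows that $f$ is not identically zero on $U$. Erasing loops in the interiors of the stopped paths gives (\ref{eq:exc}).
\end{proof}

Long simple cycles can be discarded. For any $r>0$, those longer than $r$ contribute at most $\sum_{k>r}D(\lambda\zeta)^k\le(2D\theta/t)e^{-rt/(2\theta)}$ to $E(\sum_iY_i)$. Let $\mathcal G_r$ be the event that, for every $u\in U$, the cycles of length at most $r$ contribute at least $\eta/2$ to $Y_u$. By Markov's inequality,
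\begin{equation}\label{eq:long}
\Pr(\mathcal G_r^c)\le16D(\theta/t)^2e^{-rt/(2\theta)}.
\end{equation}

Next we classify paths. The probability that a path exists depends on its repeated edges, so we record a repeated node only when repeated edges force it.

\begin{defn}
The \textbf{pattern} of a list of paths records their lengths and which steps use the same edge. The \textbf{shape} of the pattern is the following directed graph. Take one edge, with a tail end and a head end, for each distinct edge used. Whenever two steps are consecutive in one of the paths, glue the head end of the first to the tail end of the second. The nodes of the shape are the resulting classes of ends, and the \textbf{degree} of a node is the number of ends in it.
\end{defn}

\begin{examp}
The path $(1,2,1,3,1)$ repeats no edge, so its shape is a directed line with five nodes. The shape of $(1,2,3,1,2,4)$ is a triangle with one pendant edge.
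\end{examp}

A shape has no parallel edges, because two edges with the same tail and the same head would represent the same edge of the original graph. For the rest of this section assume that $\theta\ge\theta_0$, a large absolute constant, and put
$$\kappa=10^{-4},\qquad r=\kappa\theta M,\qquad y=\kappa\theta\min(\theta,\sqrt M),\qquad z=\frac1{\lambda+t/2}.$$
Then $y\ge\theta$ and $1/\theta\le z\le2/\theta$.

\begin{defn}
Consider the pattern of four paths, where the first three have total length at most $3r$ and the fourth uses no edge twice. Paths of length zero are allowed and ignored. A \textbf{marked pattern} is such a pattern together with a set $T$ of nodes of its shape $H$ such that
\begin{itemize}
\item nodes in $T$ have degree greater than $\theta/32$;
\item all other nodes have degree at most $\theta/8$;
\item the sum $x$ of the degrees of the nodes in $T$ is at most $8y$.
\end{itemize}
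We write $L$ for the total length of the four paths.
\end{defn}

\begin{lem}\label{lem:count}
Summing over all marked patterns,
$$\sum w(H)\,z^L\,M^{x/8}\le2(13n\theta/t)^4 .$$
\end{lem}

\begin{proof}
Let $x^-$ be the number of edges with head in $T$. Reversing all four paths exchanges $x^-$ and $x-x^-$. At the cost of a factor $2$ we may therefore assume that $x^-\ge x/2$.

Put $\beta=t/(12\lambda\sqrt M)$. Since $1/t\le M$ and $\theta\ge\theta_0$, we have $\beta^{-1}\le12\theta M^{3/2}\le M^{\theta/256}$. Also $|T|\le32x/\theta$, so $\beta^{-|T|}\le M^{x/8}$. It is thus enough to prove that
\begin{equation}\label{eq:tilted}
\sum w(H)\,z^L\,M^{x^-/2}\beta^{|T|}\le(13n\theta/t)^4 .
\end{equation}

\textbf{Step 1: An encoding.} Read the four paths in order, one step at a time. Maintain the graph $H'$ of the edges read so far, in which ends are identified if the steps read so far glue them, or if they belong to the same node of $T$. Call the nodes of $H'$ that come from $T$ marked. Each path starts at a newly created node, marked or not, or at an existing marked node. Each step leaves the current node and is of one of four kinds.
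\begin{enumerate}
\item[(i)] It uses a new edge to a newly created node, marked or not.
\item[(ii)] It uses a new edge to an existing marked node.
\item[(iii)] It repeats an edge whose tail is not the current node. These two nodes are then merged. Both are unmarked, since ends in the same node of $T$ are identified as soon as they appear.
\item[(iv)] It repeats an edge whose tail is the current node.
\end{enumerate}
These choices determine the marked pattern. Assign a factor $z$ to every step, $q$ to every new edge, $n$ to every created node and $1/n$ to every merge. Assign a further $\sqrt M$ to every new edge with a marked head, and $\beta$ to every created marked node. The product of the factors is the summand in (\ref{eq:tilted}).

We only count histories that can be completed to a marked pattern. For these, $H'$ has no parallel edges and its unmarked nodes have degree at most $\theta/8$. It has at most $256y/\theta$ marked nodes, and their total degree is at most $8y$.

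\textbf{Step 2: Blocks of repeating edges.} Steps of kind (iv) do not change $H'$. Let $d^+$ denote out-degree in $H'$, and put $h(u)=2+3zd^+(u)$. The edges leaving $u$ have distinct heads, so
$$1+z\sum_{(u,u')\in H'}h(u')\le1+2zd^+(u)+3z^2\Big(\frac{\theta d^+(u)}8+8y\Big)\le h(u).$$
Iterating this inequality, the total weight of all sequences of steps of kind (iv) from $u$, including the empty one, is at most $h(u)$. If $u$ is unmarked then $h(u)\le3$.

\textbf{Step 3: The weight of a move.} A \emph{move} is a step of kind (i), (ii) or (iii), together with the steps of kind (iv) that follow it. Given any history, we bound the total weight of the possible next moves.

A newly created node has no outgoing edge, so moves of kind (i) have weight at most
$$z\lambda(1+\beta\sqrt M)=z(\lambda+t/12).$$
A step of kind (ii) raises each out-degree by at most one. So moves of kind (ii) have weight at most
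$$zq\sqrt M\sum_{u\text{ marked}}\big(3+3zd^+(u)\big)\le zq\sqrt M\cdot\frac{816y}\theta\le816\kappa zt\le\frac{zt}{12}.$$
In a step of kind (iii) the repeated edge belongs to one of the first three paths, so there are at most $3r$ choices for it. We apply Step 2 to the graph after the merge. An unmarked head has $h\le3$. At most $8y$ edges have a marked head, and such a head has $h\le2+3z\cdot8y$. Hence moves of kind (iii) have weight at most
$$\frac zn\big(9r+3z(8y)^2\big)\le\frac{zq}\lambda\,\theta M\,(9\kappa+384\kappa^2)\le\frac{zt}{12}.$$
The total is at most $z(\lambda+t/4)\le1-t/(4\theta)$.

\textbf{Step 4: Summation.} The start of a path, with any initial steps of kind (iv), has weight at most $n+n\beta+816y/\theta\le3n$. Summing over the number of moves, each of the four paths contributes at most $1+3n\cdot4\theta/t\le13n\theta/t$, whatever the earlier history. This proves (\ref{eq:tilted}).
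\end{proof}

\begin{proof}[Proof of (\ref{eq:goal}) for $\theta\ge\theta_0$]
For a path $\omega$, let $X(\omega)$ be the total degree of the nodes of its shape that have degree greater than $\theta/32$. Call $\omega$ \emph{ripe} if $|\omega|\ge r$ or $X(\omega)\ge2y$.

Suppose that $\rho(A)\ge\theta$ and that $\mathcal G_r$ holds. Let $u$ maximize the function $f$ of Lemma \ref{lem:local}. Starting from $u$, iterate (\ref{eq:exc}), and stop each concatenation of excursions as soon as it is ripe. Since $f\le f(u)$ on $U$, the stopped paths satisfy $\sum_\omega\zeta^{|\omega|}\ge1$.

Write $\omega=\omega'\sigma$, where $\sigma$ is the last excursion and $\omega'$ is not ripe. Choose simple cycles $\gamma$ and $\gamma'$, of length at most $r$, at the first and last nodes of $\omega$. By $\mathcal G_r$, the resulting lists $(\gamma,\omega',\gamma',\sigma)$ satisfy
\begin{equation}\label{eq:witness}
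\sum\zeta^L\ge\eta^2/4 .
\end{equation}

We claim that the pattern of each list can be marked so that $L\ge r$ or $x\ge y$. Let $H$ be its shape. Each of $\gamma,\gamma',\sigma$ has distinct interior nodes, so together they add at most three gluings at any node of the original graph. Every node of $H$ is therefore a union of at most four pieces, each of which is a node of the shape of $\omega'$ or a single new end. If a node has degree above $\theta/8$, then its largest piece has degree above $\theta/32$ and contains at least a quarter of its ends. Hence such nodes have total degree at most $4X(\omega')<8y$, and they form a valid set $T$. This proves the claim if $|\omega|\ge r$.

Otherwise $X(\omega)\ge2y$. The only gluing of $\omega$ that may be missing from $H$ is the one between $\omega'$ and $\sigma$, and one gluing changes $X$ by at most $\theta/16\le y$. So the nodes of $H$ with degree above $\theta/32$ have total degree at least $y$. If necessary we add such nodes to $T$, one at a time, until $x\ge y$. Each added node has degree at most $\theta/8$, so $x\le8y$ still holds. The claim follows.

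Now fix a pattern. Identify the nodes of $H$ that must coincide for $\gamma$ and $\gamma'$ to be cycles and for $\gamma\omega'\sigma\gamma'$ to be a path. This does not increase $w(H)$, and Lemma \ref{lem:ear} applies to the resulting graph. A list is present in $A$ with probability equal to the product of $p_{ij}$ over its distinct edges. So the expected number of lists in $A$ with this pattern and these coincidences is at most $D^2w(H)$.

We have $\zeta/z\le e^{-t/(4\theta)}$. If $L\ge r$, then $\zeta^L\le z^Le^{-\kappa tM/4}$. If $x\ge y$, then $M^{-x/8}\le e^{-\kappa\Phi/8}$. In both cases $\zeta^L\le z^LM^{x/8}e^{-\kappa\Phi/8}$. Markov's inequality applied to (\ref{eq:witness}), together with Lemma \ref{lem:count} and (\ref{eq:long}), now gives
$$\Pr(\rho(A)\ge\theta)\le\Pr(\mathcal G_r^c)+\frac{8D^2}{\eta^2}\Big(\frac{13n\theta}t\Big)^4e^{-\kappa\Phi/8}\le CD^2(\theta/t)^{10}M^4e^{-\kappa\Phi/8}.$$
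If $\theta/t\ge\sqrt M$, then $M^4\le(\theta/t)^8$. Otherwise $tM\ge\theta\sqrt M$, so $\Phi\ge\theta\log M$, and $M^4\le e^{\kappa\Phi/16}$ when $\theta_0\ge64/\kappa$. In both cases (\ref{eq:goal}) follows.
\end{proof}

\section{Concentration Bounds when $\lambda+t$ is Bounded}

If $\theta\le\theta_0$, then $\Phi\le\theta_0^2\log M$, and any negative power of $M$ will do. It comes from a single surplus edge in a union of two cycles and a path.

\begin{proof}[Proof of (\ref{eq:goal}) for $\theta\le\theta_0$]
We may assume that $\theta/t\le M^{1/100}$, since otherwise (\ref{eq:goal}) is trivial for small $c$. In this proof put $r=(\theta/t)\log M$. By (\ref{eq:long}), $\Pr(\mathcal G_r^c)\le16D(\theta/t)^2M^{-1/2}$.

Suppose that $\rho(A)\ge\theta$ and that $\mathcal G_r$ holds. For $i\in U$, let $Y_i'\ge\eta/2$ be the part of $Y_i$ that comes from cycles of length at most $r$. If $u$ maximizes $f$, then (\ref{eq:exc}) gives
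$$1\le\sum_\sigma\zeta^{|\sigma|}=\sum_{(\gamma,\sigma,\gamma')}\frac{\zeta^{|\gamma|+|\sigma|+|\gamma'|}}{Y'_u\,Y'_{\mathrm{end}(\sigma)}}.$$
Here $\sigma$ is an excursion from $u$, and $\gamma,\gamma'$ are simple cycles of length at most $r$ at its two ends. If the union of the three paths is a single simple cycle, then $\gamma$ determines $\sigma$. Such triples contribute at most $\zeta$, and $\zeta\le1-t/(2\theta)$ because $\lambda\ge1$. Writing $L$ for total length, the remaining triples therefore satisfy
\begin{equation}\label{eq:witness2}
\sum\zeta^L\ge(t/\theta)^3/128 .
\end{equation}

Let the union of a remaining triple have $e$ edges and $v$ nodes, and put $m=e-v$. The union is connected, and every node has an incoming and an outgoing edge, so $m\ge1$. Since $\sigma$ leaves each node at most once, $m\le2r$.

We count the triples with given $L$ and $m$, up to relabeling of nodes. In the path $\gamma\sigma\gamma'$, exactly $m+1$ steps use a new edge to a node visited before. At most $m$ nodes have out-degree above one, and each is left at most three times. Record the time and destination of these steps, of which there are at most $4m+1$. Every other step is then determined: it repeats the edge by which its node was left before, or goes to a new node if there is no such edge. Including the choice of $|\gamma|$ and $|\sigma|$, there are at most $L^2(2L)^{2(4m+1)}\le(2L)^{12m}$ possibilities.

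By Lemma \ref{lem:ear}, each possibility has at most $D^2\lambda^en^{-m}\le D^2\lambda^LM^{-m}$ expected copies in $A$. The sum of $\zeta^L$ over all these copies thus has expectation at most
$$D^2\sum_{L\ge1}e^{-tL/(2\theta)}\sum_{1\le m\le2r}\big((2L)^{12}/M\big)^m .$$
If $2L\le M^{1/24}$, the inner sum is at most $2M^{-1/2}$. Otherwise it is at most $2r(2L)^{24r}/M\le e^{tL/(4\theta)}/M$, because $r\theta/t\le M^{1/50}\log M$ and $M$ is large. The expectation is therefore at most $8D^2(\theta/t)M^{-1/2}$. By (\ref{eq:witness2}) and Markov's inequality,
$$\Pr(\rho(A)\ge\theta)\le CD^2(\theta/t)^4M^{-1/2}.$$
This proves (\ref{eq:goal}) and completes the proof of Theorem \ref{thm:main}.
\end{proof}

\section{Extremal Chung-Lu Models}

Although Theorem \ref{thm:main} allows any mean, its exponent is already attained by means of rank one. We keep the notation $\theta$, $M$, $\Phi$, but no longer assume that $t\le\lambda$.

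\begin{thm}\label{thm:sharp}
There are absolute constants $C_0,C_1$ such that the following holds. Let $\lambda\ge1$, $0<q\le1/2$, $t\ge C_0\sqrt q$ and $\theta\ge C_0$. Then there is a Chung-Lu model on at most $(\theta/q)^2$ nodes, with $\rho(P)=\lambda$ and $p_{\max}\le q$, for which
$$\Pr(\rho(A)\ge\theta)\ge e^{-C_1\Phi}.$$
\end{thm}

\noindent\textbf{Remark:} For $D$ disjoint copies of this model, $(\lambda,q,D)$ is admissible and the probability is at least $\frac12\min(1,De^{-C_1\Phi})$. So the factor $D$ in Theorem \ref{thm:main} is also needed. We do not claim that the factor $\theta/t$ is needed.

\begin{proof}
The hypotheses make $M$ and $t^2/q$ large, and give $1/q\le M^2$. Let $n_0=\lceil\lambda/q\rceil$. In the first two cases we use $n_0$ nodes and the constant edge probability $p=\lambda/n_0\in[q/2,q]$.

\textbf{Case 1:} $\Phi=t^2/q$. Then $t\le\theta M^{-1/2}\log M\le\theta/10$. By Lemma \ref{lem:det} in the appendix, the event $\rho(A)\ge\theta$ has probability at least $1/2$ when $p$ is raised to $p'=(\lambda+2t)/n_0$. The relative entropy of the new law with respect to the old one is at most
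$$\frac{n_0^2(p'-p)^2}{p(1-p)}\le\frac{16t^2}q.$$
By the data processing inequality, it is also at least $-\frac12\log\Pr(\rho(A)\ge\theta)-\log2$, where $\Pr$ is the old law. The claim follows.

\textbf{Case 2:} $\Phi=\theta^2\log M$. Then $\theta^2\le M$, so $n_0\ge M/t\ge\theta$. All edges among $\lceil\theta\rceil$ given nodes are present with probability $p^{\lceil\theta\rceil^2}\ge(2M^2)^{-4\theta^2}$. On this event $\rho(A)\ge\theta$.

\textbf{Case 3:} $\Phi=\theta\sqrt M\log M$. Then $\theta/t\le\sqrt M\le\theta$. Put $m=\lceil10\theta\sqrt M\rceil$ and $\delta=M^{-2}$. Take $p_{ij}=p\alpha_i\beta_j$, where $(\alpha_i,\beta_i)$ equals $(1,1)$ on $n_0$ nodes, $(\delta,1)$ on a set $V_1$ of $m$ nodes, and $(1,\delta)$ on a set $V_2$ of $m$ nodes. Let $p=\lambda/(n_0+2m\delta)$, so that $\rho(P)=\lambda$. Since $\theta\le\lambda M$, we have $2m\delta\le\lambda$, and so $q/3\le p\le q$. The number of nodes is $N=n_0+2m\le(\theta/q)^2\le\theta^{10}$.

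Choose one of the first $n_0$ nodes as a hub. Let $B$ be the adjacency matrix of the $2m$ edges from $V_1$ to the hub and from the hub to $V_2$. They are all present with probability $(p\delta)^{2m}\ge e^{-C\Phi}$, and we condition on this event. The conditional mean $P'$ satisfies $P'\ge P+B/2$ entrywise.

Let $\theta'=\lambda+2t$ and $f=(\theta'I-B/2)^{-1}\alpha$. Since $B$ is nilpotent and $\beta^TB^2\alpha=m^2$, the vector $f$ is positive and
$$p\,\beta\cdot f\ge\frac\lambda{\theta'}+\frac{pm^2}{4\theta'^3}\ge1 .$$
Hence $(P+B/2)f\ge\theta'f$, and $\rho(P')\ge\theta'$.

Repeated edges only increase the probability of a cycle, and every entry of $P'$ is at least $p\delta^2\ge\theta^{-13}$. Conditionally, therefore,
$$N\,E(\rho(A)^{k+1})\ge E(\tr(A^{k+1}))\ge\tr(P'^{\,k+1})\ge p\delta^2\theta'^{\,k}.$$
For some $k\le C(\theta/t)\log\theta$ the right side is at least $2N\theta^{k+1}$. Since $\rho(A)\le N$, the conditional probability that $\rho(A)\ge\theta$ is at least
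$$N^{-k-1}\ge\exp(-C\sqrt M\log^2\theta)\ge e^{-C\Phi}.$$
Multiplying the two probabilities finishes the proof.
\end{proof}

\section{Lower Bounds on the Spectral Radius}

Admissibility alone gives no lower bound on $\rho(A)$, even when $\lambda=\rho(P)$ is a power of $N$.

\begin{examp}\label{ex:chain}
Let $\lambda\ge2$ be an integer and $L=\lambda^3$. Take groups $V_0,\dots,V_L$ of $\lambda$ nodes each. Include all edges from $V_a$ to $V_{a+1}$ for $1\le a<L$, and all edges from $V_a$ to $V_0$ for $a\ge1$. Give the edges from $V_0$ to $V_1$ probability $1/L$, and allow no others.

Let $Q$ be the matrix of edge probabilities between groups, so that $(P^k)_{ij}=\lambda^{k-1}(Q^k)_{ab}$ for $i\in V_a$, $j\in V_b$. The first returns to group $1$ have lengths $2,\dots,L+1$, each with weight $1/L$. Hence $\rho(Q)=1$ and $(Q^k)_{11}\le1/L$ for $k\ge1$. Splitting paths at their last and first visits to group $1$ gives $(Q^k)_{1b}\le2$ and then $(Q^k)_{ab}\le3$. So (\ref{eq:adm}) holds with $\lambda=\rho(P)$ and $q=3$. But with probability at least $1-1/\lambda$ there is no edge from $V_0$ to $V_1$, and then $\rho(A)=0$.
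\end{examp}

In this example almost all the weight of $P$ lies on very long cycles. The next theorem gives a lower bound whenever cycles of one moderate length have the weight that $\lambda$ predicts. Its proof combines planting, as in \cite{MNSZ}, with the spread lemma of \cite{ALWZ,FKNP}, which we state as Lemma \ref{lem:spread} in the appendix.

\begin{thm}\label{thm:lower}
Let $(\lambda,q,D)$ be admissible, and suppose that $\tr(P^r)\ge\lambda^r/2$ for some integer $r\ge2$. Let $1\le k\le r/2$ be an integer and $0<\delta\le1/2$. With probability at least $1-\delta$,
$$\frac{\rho(A)}\lambda\ge1-\frac{2\log(2N)}r-C\Big(\frac1k+\frac k\lambda+\frac{qr}{\lambda^2}\Big)\log\frac r\delta .$$
\end{thm}

\begin{proof}
Put $\epsilon=2\log(2N)/r$, $\xi=8(k/\lambda+qr/\lambda^2)$ and $s=C_2\xi\log(2r/\delta)$, with $C_2$ as in Lemma \ref{lem:spread}. We may assume that $s<1$. Let $W$ and $W'$ be independent graphs with edge probabilities $(1-s)p_{ij}$ and $sp_{ij}$. We can couple them with $A$ so that $W\cup W'\subseteq A$.

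\textbf{Step 1: A random cycle.} Let $\tau_l=\tr(P^l)/\lambda^l$, so $\tau_l\le N$. Let $R$ maximize $e^{\epsilon l}\tau_l$ over $0\le l\le r$. Then $\tau_R\ge1/2$, $R\ge r/2$, and $\tau_{R-l}\le e^{\epsilon l}\tau_R$ for $0\le l\le R$.

Independently of $W$ and $W'$, choose a cycle $\gamma=(i_0,\dots,i_R)$ with probability $\prod_ap_{i_{a-1}i_a}/\tr(P^R)$. A \emph{subcycle} is a segment $(i_a,\dots,i_{a+l})$ with $l\ge1$ and $i_a=i_{a+l}$. For given $a$ and $l$,
$$\Pr(i_a=i_{a+l}=j)=(P^l)_{jj}(P^{R-l})_{jj}/\tr(P^R).$$
There are at most $r^2$ pairs $(a,l)$. Summing over them and over $j$, we find that with probability at least $3/4$ every subcycle, with root $j$ and length $l$, satisfies
\begin{equation}\label{eq:sub1}
(P^l)_{jj}\ge\frac{\lambda^le^{-\epsilon l}}{4r^2}.
\end{equation}

\textbf{Step 2: Planting.} Condition on $i_a=i_{a+l}=j$. The subcycle $\sigma$ between these times has the law $\nu$ on cycles of length $l$ at $j$ that is proportional to the product of the $p_{ij}$ over the steps. With respect to the law of $W$, the graph $W\cup\sigma$ has density
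$$Z(G)=\sum_{\sigma'\subseteq G}\nu(\sigma')\prod_{e\in E(\sigma')}\frac1{(1-s)p_e}\le\frac{(G^l)_{jj}}{(1-s)^l(P^l)_{jj}},$$
where $E(\sigma')$ is the set of distinct edges of $\sigma'$. As $Z$ is a density, $\Pr(Z(W\cup\sigma)<\delta')\le\delta'$ for every $\delta'>0$. So with probability at least $1-\delta/8$, every subcycle satisfies
\begin{equation}\label{eq:sub2}
\rho(W\cup\sigma)^l\ge((W\cup\sigma)^l)_{jj}\ge\frac\delta{8r^2}(1-s)^l(P^l)_{jj}.
\end{equation}
Call $\gamma$ \emph{good} if all its subcycles satisfy (\ref{eq:sub1}) and (\ref{eq:sub2}). By Markov's inequality, with probability at least $1-\delta/2$ the graph $W$ satisfies $\Pr(\gamma\text{ is good}\mid W)\ge1/2$. Fix such a $W$.

Let $\sigma(\gamma)$ be a shortest subcycle of length at least $k$. It leaves each node at most $k$ times, since two departures at least $k$ steps apart would give a shorter one. If $\gamma$ is good, then
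\begin{equation}\label{eq:sub3}
\rho(W\cup\sigma(\gamma))\ge\lambda(1-s)e^{-\epsilon}\Big(\frac\delta{32r^4}\Big)^{1/k}.
\end{equation}

\textbf{Step 3: The cycle is spread.} Let $F$ be a nonempty set of edges with all out-degrees at most $k$. If $F\subseteq E(\gamma)$, we can assign to the edges of $F$ distinct positions that they occupy in $\gamma$. Suppose an assignment leaves $m$ gaps, counted cyclically. Applying (\ref{eq:adm}) to each gap, its probability is at most
$$2\lambda^{-|F|}(q/\lambda)^m\prod_{e\in F}p_e .$$
To specify an assignment, we give for each edge either its successor in $F$ (at most $k$ choices) or, if a gap follows it, its position (at most $r$ choices). If there is no gap we must also give one position, in $R=|F|\le2^{|F|}$ ways. Hence
$$\Pr(F\subseteq E(\gamma))\le2\cdot2^{|F|}\Big(\frac{k+rq/\lambda}\lambda\Big)^{|F|}\prod_{e\in F}p_e .$$
A set with a larger out-degree is never contained in $\sigma(\gamma)$. It follows that for every set $F$ of edges,
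$$\Pr(F\subseteq E(\sigma(\gamma))\mid\gamma\text{ is good})\le\prod_{e\in F}\xi p_e .$$
By Lemma \ref{lem:spread}, with probability at least $1-\delta/2$ the graph $W'$ contains $\sigma(\gamma)$ for some good $\gamma$. The theorem now follows from (\ref{eq:sub3}).
\end{proof}

\section{Applications}

We first derive the threshold stated in the introduction.

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
The condition $\lambda/\Lambda_N\to\infty$ implies that $\log N=o(\lambda^{3/2}\log\lambda)$.

(a) Increase $q$ to a fixed constant, and apply Theorem \ref{thm:main} with $D=N$ and $t=\epsilon\lambda$. The exponent $\Phi$ has order $\lambda^{3/2}\log\lambda$.

(b) Let $r_0$ be the least even integer above $\lambda^{8/5}$, and let $J=\lceil4\lambda^{1/8}\rceil$. The weights $1-j/(J+1)$, $1\le j\le J$, have sum $J/2$. Positivity of the Fej\'er kernel gives
$$\operatorname{Re}\sum_{j=1}^J\Big(1-\frac j{J+1}\Big)z^j\ge-\frac12\qquad(|z|\le1).$$
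Apply this to $z=(\mu/\lambda)^{r_0}$ for each non-real eigenvalue $\mu$ with $|\mu|>0.99\lambda$. For some $j\le J$, these eigenvalues contribute at least $-1/4$ to $\tr(P^r)/\lambda^r$, where $r=jr_0$. The real eigenvalues contribute at least $1$, and the others at least $-N(0.99)^r=-o(1)$. So Theorem \ref{thm:lower} applies, with $\log N=o(r)$ and $r\le\lambda^{7/4}$ for large $N$. Take $k=\lceil\sqrt\lambda\rceil$ and $\delta=1/\lambda$, and combine the result with (a).

(c) Apply Theorem \ref{thm:sharp} with $q=1/2$ and $t=\epsilon'\Lambda_N$. Then $\Phi=O(\sqrt{\epsilon'}\log N)$, so $e^{-C_1\Phi}\ge N^{-1/2}$ for a small fixed $\epsilon'$. Take $\lfloor N/(2\theta)^2\rfloor=N^{1-o(1)}$ disjoint copies of the model, and make the remaining nodes isolated. With high probability some copy has spectral radius at least $\lambda+\epsilon'\Lambda_N$.
\end{proof}

Theorem \ref{thm:main} also gives additive bounds that do not grow with $\lambda$ or with the degrees.

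\begin{cor}
Suppose that (\ref{eq:adm}) holds with $\lambda\ge1$ and $q=1$, and that $N$ is large. With probability at least $1-1/N$ we have $\rho(A)\le\lambda+C\Lambda_N$. If $\lambda\ge(\log N)^{3/4}$, then $\Lambda_N$ can be replaced by $\sqrt{\log N}$.
\end{cor}

\begin{proof}
Since $\rho(A)\le N$, we may assume that $\theta\le N$. With $D=N$, the prefactor in Theorem \ref{thm:main} is then at most $N^2$. For $C$ large, both choices of $t$ give $c\Phi\ge3\log N$.
\end{proof}

The hypothesis (\ref{eq:adm}) is easy to check in several families of models. In each of the following we assume that $\lambda\ge1$.

\begin{itemize}
\item \textbf{Partitioned Chung-Lu graphs.} With $K$ communities, the model of \cite{Bur} has $P=B_1B_2^T$. Here $B_1$ and $B_2$ have one column for each ordered pair of communities, namely the expected out-degrees $\mathbf b^{(x,y)}$ and the normalized expected in-degrees $\mathbf a^{(x,y)}/S_{xy}$ of that block. Thus $P^k=B_1\mathbf P^{k-1}B_2^T$, where $\mathbf P=B_2^TB_1$. Suppose that $\mathbf P$ has a positive Perron vector whose entries differ by a factor of at most $h$. Then the row sums of $\mathbf P^{k-1}$ are at most $h\rho(\mathbf P)^{k-1}$. Consequently $(\rho(\mathbf P),Khp_*,K^2)$ is admissible, where $p_*$ is the product of the largest entries of $B_1$ and $B_2$.

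\item \textbf{Degree-corrected models of any rank.} Let $p_{ij}=b_ia_jK_{ij}$ with positive weights and $K_{ij}\ge0$. Suppose that $\sum_jK_{ij}a_jb_j=\lambda$ for every $i$. Then $P\mathbf b=\lambda\mathbf b$, so $\rho(P)=\lambda$ and $(P^k)_{ij}\le\lambda^{k-1}b_ia_jK_{\max}$. We may take $q=b_{\max}a_{\max}K_{\max}$. If $K$ is symmetric, then $P$ has real spectrum, so the extra condition of Theorem \ref{thm:threshold}(b) holds. This family includes spatial models and models with any number of overlapping communities.

\item \textbf{Equal expected out-degrees.} If all row sums of $P$ equal $\lambda$, we may take $q=p_{\max}$, whatever the in-degrees are.
\end{itemize}

Finally, consider the mean-field SIS epidemic on $A$, with infection rate $\beta$ and recovery rate $1$. Its healthy state is linearly stable when $\beta\rho(A)<1$. Under the hypotheses of Theorem \ref{thm:threshold}(a), the condition $\beta\rho(P)\le1-\epsilon$ on the mean network therefore gives stability of the sampled network with high probability. By part (c), this can fail when $\rho(P)=O(\Lambda_N)$.

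\appendix
\section{Appendix}

We use the following theorem of Alweiss, Lovett, Wu and Zhang \cite{ALWZ} and of Frankston, Kahn, Narayanan and Park \cite{FKNP}, with the dependence on $\delta$ as in \cite{Bell}. Let $r\ge2$ and $0<\delta\le1/2$. Let $S$ be a random subset of a finite set, with $|S|\le r$ and $\Pr(F\subseteq S)\le\xi^{|F|}$ for all $F$. Then a binomial random subset of density at least $C\xi\log(r/\delta)$ contains a possible value of $S$ with probability at least $1-\delta$. We need a version with unequal probabilities.

\begin{lem}\label{lem:spread}
There is an absolute constant $C_2$ with the following property. Let $r$ and $\delta$ be as above. Let $S$ be a random set of at most $r$ edges, with $\Pr(F\subseteq S)\le\prod_{e\in F}\xi p_e$ for all $F$. If $C_2\xi\log(r/\delta)\le s\le1$, then a graph with independent edges of probabilities $sp_e$ contains a possible value of $S$ with probability at least $1-\delta$.
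\end{lem}

\begin{proof}
Discard the edges with $p_e=0$, and let $\pi=\min_esp_e$. Replace each edge $e$ by $N_e=\lfloor sp_e/\pi\rfloor$ copies, and replace each element of $S$ by an independent uniformly chosen copy. The new random set satisfies the hypothesis of the quoted theorem with parameter $\max_e\xi p_e/N_e\le2\xi\pi/s$. So for $C_2$ large, a binomial set of copies with density $\pi$ contains one of its possible values with probability at least $1-\delta$. This binomial set contains a copy of $e$ with probability at most $N_e\pi\le sp_e$, independently for different $e$.
\end{proof}

The last lemma uses the second moment of a characteristic polynomial, a method we take from \cite{BCG,Cos}.

\begin{lem}\label{lem:det}
Let $A$ have $n_0$ nodes and constant edge probability $p'$, where $n_0p'=\theta+t$ and $0<t\le\theta$. If $\theta$ and $t^2/p'$ exceed an absolute constant, then $\Pr(\rho(A)>\theta)\ge1/2$.
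\end{lem}

\begin{proof}
Let $g=\det(I-A/\theta)$. If $g<0$, then $A$ has a real eigenvalue above $\theta$. Since $g$ is affine in each entry of $A$, we have $E(g)=1-n_0p'/\theta=-t/\theta$.

Expand $g$ in the orthogonal products $\prod_{e\in F}(A_e-p')$. Only sets $F$ with distinct tails and distinct heads occur. Such a set is a disjoint union of simple cycles and open paths. If $|F|=k$, its coefficient is $\pm\theta^{-k}$ times the minor of $I-E(A)/\theta$ obtained by deleting the rows of its tails and the columns of its heads. There are three cases.
\begin{itemize}
\item With no open path, the minor is $(kp'-t)/\theta$. There are at most $n_0^k$ such sets.
\item With one open path, the minor is $\pm p'/\theta$. There are at most $(k+1)n_0^{k+1}$ such sets.
\item With two or more open paths, the minor has two equal rows and vanishes.
\end{itemize}
Since $n_0p'\le2\theta$,
$$\operatorname{Var}(g)\le\frac1{\theta^2}\sum_{k\ge1}\Big(\frac2\theta\Big)^k\big[(t+kp')^2+2(k+1)\theta p'\big]\le C\Big(\frac1\theta+\frac{p'}{t^2}\Big)E(g)^2 .$$
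Chebyshev's inequality finishes the proof.
\end{proof}

\end{document}
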